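# Computable representations for convex hulls of planar quadratic forms with one additional nonlinear term

Claude

*Autonomous unpublished manuscript*

**Abstract** Anstreicher and Burer gave semidefinite representations for the convex hull of $(x,y,x^2,xy,y^2)$ over a box or polygon. We show that a sixth coordinate $\varphi(x)$ can be adjoined. If $\varphi$ is real analytic on the closed range of $x$, the enlarged hull over a polygon has a semidefinite representation if and only if $\varphi$ is semialgebraic. In particular, $\varphi$ may be a polynomial of any degree. For $x^3$ on a polygon, and for any one cubic monomial on a planar box, the representation is explicit and uses matrices of order at most 8. On the square, no representation exists if both $x^3$ and $y^3$ are adjoined, or all of $x^3,\dots,x^6$.

**Keywords** Quadratic form · convex hull · semidefinite representation · global optimization

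**Mathematics Subject Classification** 90C22 · 90C26 · 14P10

## 1 Introduction

For a compact set $\mathcal F\subset\mathbb R^2$ and continuous functions $\mu_1,\dots,\mu_k$ on $\mathcal F$, let
$$\mathcal C(\mathcal F;\mu_1,\dots,\mu_k)=\operatorname{Conv}\{(x,y,x^2,xy,y^2,\mu_1,\dots,\mu_k)\mid (x,y)\in\mathcal F\}.$$
We call a set *representable* if it is a projection of the solution set of a linear matrix inequality. Anstreicher and Burer [1] treated the case $k=0$. They proved that semidefiniteness and the reformulation-linearization (RLT) constraints describe the hull over a planar box, and they represented the quadratic hull over every polytope of dimension at most three. When a model contains a further nonlinear term, convexifying it separately ignores its interaction with the quadratic terms. Our subject is the joint hull.

Much of the work following [1] keeps the functions quadratic. It includes valid inequalities for boxes of higher dimension [4,2], sparse box-constrained problems [9], and planar sets with a bilinear constraint [13,14]. A cubic variable appears in [2] as a means of tightening the quadratic relaxation. For higher degrees, Scheiderer proved that closed convex hulls of semialgebraic curves are representable [11], whereas the hull of all monomials of degree at most six over a planar region is not [12]. Bodirsky, Kummer and Thom [3] characterized the representable cones of globally nonnegative polynomials with prescribed support. We know of no earlier exact representation of $\mathcal C(\mathcal F;x^3)$, even for a square.

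We begin with a trapezoid. The relaxation imposes semidefinite and RLT-type constraints after the distance to a vertical side has been replaced by its square root. The use of fractional powers to obtain sums of squares goes back to Reznick [10] and is central to [3]. We reduce exactness to a condition in one variable, which is immediate for $x^3$.

For a box, the same construction handles any one cubic monomial. This strengthens the box theorem of [1], whose hull is a projection of ours. We also show that several terms cannot in general be adjoined together.

The last section contains the main result, Theorem 4. For a polygon $\mathcal P$ and a function $\varphi$ that is real analytic on the closed range of $x$, the hull $\mathcal C(\mathcal P;\varphi(x))$ is representable exactly when $\varphi$ is semialgebraic. By a change of coordinates, $x$ may be any nonzero linear form. All of these results are planar, and we do not extend the three-dimensional case of [1].

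**Notation.** A function is analytic on a closed interval if it is real analytic on a neighborhood of it. Divided differences, with repeated nodes allowed, are written $\varphi[t_0,\dots,t_j]$. Recall that $\varphi[t_0,\dots,t_3]$ is an average of $\varphi'''/6$ over the interval spanned by the nodes. Tangency at an endpoint of an interval means equality of values and first derivatives.

## 2 Trapezoid constraints

Let $I=[0,\delta]$ and
$$\mathcal Z=\{(x,y)\mid x\in I,\ 0\le y\le w(x)\},$$
where $w$ is affine and positive on $(0,\delta)$. Triangles and boxes are included. Each endpoint $e\in\{0,\delta\}$ gives a *chart*
$$|x-e|=\delta v^2,\qquad y=w(x)z,\qquad (v,z)\in[0,1]^2,$$
in which $x$ and $y$ are polynomials in $v$ and $z$.

Fix $r\ge2$. Put $b_r=(1,v,\dots,v^r)^T$ and $B_r=\binom{b_r}{zb_r}$. Consider linear functionals $\Lambda$ on the polynomials of degree at most $2r$ in $v$ and at most 2 in $z$. Let $\mathcal M_r$ consist of those with $\Lambda(1)=1$ and
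$$\begin{aligned}
\Lambda(B_rB_r^T)&\succeq0, & \Lambda\big(v(1-v)B_{r-1}B_{r-1}^T\big)&\succeq0,\\
\Lambda\big(z(1-z)b_rb_r^T\big)&\succeq0, & \Lambda\big(v(1-v)z(1-z)b_{r-1}b_{r-1}^T\big)&\succeq0.
\end{aligned}\tag{1}$$
These are linear matrix inequalities in the variables $\Lambda(v^iz^j)$.

**Proposition 1** [5] *A real symmetric matrix polynomial of degree at most $2r$ that is positive semidefinite on $[0,1]$ equals $PP^T+v(1-v)QQ^T$, for real rectangular matrix polynomials $P,Q$ of degrees at most $r$ and $r-1$.*

Consequently every $\Lambda\in\mathcal M_r$ is nonnegative on
$$p(v,z)+\nu(v)z(1-z),\qquad p\ge0\text{ on }[0,1]\times\mathbb R,\quad \nu\ge0\text{ on }[0,1],\tag{2}$$
where $p$ and $\nu$ obey the degree bounds above. The products $\nu z$ have this form, since $z=z^2+z(1-z)$.

Given $\varphi$ on $I$, use the chart at $e$ to define
$$\mathcal K_e=\operatorname{Conv}\{(v,\dots,v^{2r},\varphi(x))\mid 0\le v\le1\},$$
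$$\mathcal D_e=\big\{\big(\Lambda(x),\Lambda(y),\Lambda(x^2),\Lambda(xy),\Lambda(y^2),t\big)\ \big|\ \Lambda\in\mathcal M_r,\ \big(\Lambda(v),\dots,\Lambda(v^{2r}),t\big)\in\mathcal K_e\big\}.$$
If $\varphi$ is a polynomial of degree at most $r$, Proposition 1 shows that the last condition is simply $t=\Lambda(\varphi(x))$.

Suppose that $\varphi$ is analytic on $I$ and $\varphi'''>0$ on $(0,\delta)$. For $d\in I$ put
$$R_{e,d}(x)=|x-e|\,(x-d)^2\,\varphi[e,d,d,x]\ \ge0 .$$
Exactness will follow from the next condition.

**Condition $(\mathrm T_r)$.** For each endpoint $e$, and all $d,x_1\in I$ with $d$ strictly between $e$ and $x_1$, there is a polynomial $h$ of degree at most $r$ in $\sqrt{|x-e|}$ such that, on $I$, we have $h^2\le R_{e,d}$ and $h$ is at least the tangent line of $\sqrt{R_{e,d}}$ at $x_1$.

**Lemma 1** *Let $H$ be continuously differentiable on $I$, and let $\ell\le H$ be affine. There is an affine $\bar\ell$ with $\ell\le\bar\ell\le H$ that either is tangent to $H$ at a point of $I$ or equals $H$ at both endpoints.*

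*Proof* Maximize $\bar\ell(0)+\bar\ell(\delta)$ subject to $\ell\le\bar\ell\le H$. The maximizer touches $H$, and an interior contact is a tangency. If the only contact were a nontangential one at an endpoint $e$, we could add a small multiple of $|x-e|$. □

**Theorem 1** *Let $\varphi$ be analytic on $I$ with $\varphi'''>0$ on $(0,\delta)$. Then $\mathcal C(\mathcal Z;\varphi)\subset\mathcal D_0\cap\mathcal D_\delta$, with equality if $(\mathrm T_r)$ holds.*

*Proof* Point evaluations give the inclusion, because each $\mathcal D_e$ is convex.

A function $f=q(x,y)+\gamma\varphi(x)$ with $\deg q\le2$ corresponds to an affine function on $\mathbb R^6$. Call $f$ *implied* if that affine function is nonnegative on $\mathcal D_0\cap\mathcal D_\delta$. By strict separation, it suffices to show that $f$ is implied whenever $f>0$ on $\mathcal Z$. In doing so we may subtract implied functions from $f$.

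*Step 1: removing one edge.* The function $y(w-y)$ is implied, by (2). Subtract its largest multiple that leaves $f\ge0$ on $\mathcal Z$. The new $f$ is still positive on the top and bottom edges, and it has a zero $(x^*,y^*)$ with $0<y^*<w(x^*)$. Its coefficient of $y^2$ is therefore positive. After scaling,
$$f=y^2-2T(x)y+C(x)=(y-T)^2+c(x),$$
where $T$ is affine, $C>0$ on $I$, and $c=C-T^2$. We have $T(x^*)=y^*$ and $c(x^*)=0$, and $c\ge0$ near $x^*$ in $I$.

We claim that, for $x\in I$, either $f\ge0$ on all of $\{y\ge0\}$ or $f\ge0$ on all of $\{y\le w(x)\}$. Otherwise there are $x',x''\in I$, at both of which $c<0$, with $T(x')>w(x')$ and $T(x'')<0$. They lie on opposite sides of $x^*$, since otherwise the farther one would satisfy both $T>w$ and $T<0$. The analytic function $c$ then has a double zero at $x^*$ and another zero on each side. By Rolle's theorem, $c'''=\gamma\varphi'''$ vanishes somewhere in $(0,\delta)$. Hence $\gamma=0$, and $c$ is a nonzero polynomial of degree at most 2 with four zeros. This proves the claim.

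The substitution $y\mapsto w-y$ is $z\mapsto1-z$, which preserves (1). We may therefore assume $f\ge0$ for all $y\ge0$, that is, $T\le\sqrt C$ on $I$.

It now suffices to find, in one chart, a polynomial $g(v)$ of degree at most $r$ such that
$$g\ge T,\qquad g^2\le C.\tag{3}$$
Indeed,
$$f=(y-g)^2+2(g-T)y+(C-g^2).$$
The first two terms have the form (2), and the last defines a valid inequality for $\mathcal K_e$.

*Step 2: making $T$ a tangent.* Increasing $T$ only strengthens (3). By Lemma 1 we may assume that $T$ is tangent to $\sqrt C$ or equals it at both endpoints. If $T^2\le C$ on $I$, take $g=T$. This covers the second alternative, in which $T>0$.

In the remaining case $T$ is tangent at some $x_1$, so
$$C-T^2=(x-x_1)^2k(x),\qquad k(x)=\text{const}+\gamma\varphi[x_1,x_1,x].$$
The function $k$ is monotone, since $k'=\gamma\varphi[x_1,x_1,x,x]$. It is negative somewhere, while $k(x_1)\ge0$ because $0<T\le\sqrt C$ near $x_1$. Thus $k(e)<0$ at an endpoint $e$, and $\gamma(x_1-e)>0$. From $T(e)^2>C(e)$ and $T(e)\le\sqrt{C(e)}$ we get $T(e)<0$.

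*Step 3: splitting off a square.* We use a variant of Karlin's decomposition for Chebyshev systems [8]. Let $\sigma_d$ be the Hermite interpolant of $C$, of degree at most 2, at the nodes $e,d,d$. The interpolation remainder formula gives
$$C=\sigma_d+|\gamma|R_{e,d}.$$
The minimum of $\sigma_d$ between $e$ and $d$ depends continuously on $d$. It is positive for $d=e$. It is negative for $d=x_1$, because $\sigma_{x_1}=T^2+k(e)(x-x_1)^2$ and $T$ vanishes strictly between $e$ and $x_1$. So the minimum is zero for some $d$ strictly between $e$ and $x_1$.

Since $\sigma_d(e)=C(e)>0$ and $\sigma_d(d)=C(d)>0$, this minimum is attained at a double zero. Hence $\sigma_d=\ell^2$ with $\ell$ affine. Write $R=R_{e,d}$, take $h$ from $(\mathrm T_r)$, and set
$$g=\frac{|\gamma|\sqrt{R(x_1)}\,h+\ell(x_1)\ell}{\sqrt{C(x_1)}} .$$
The Cauchy–Schwarz inequality gives $g^2\le|\gamma|h^2+\ell^2\le C$. The tangent bound on $h$ gives
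$$g\ge\frac{C(x_1)+\frac12C'(x_1)(x-x_1)}{\sqrt{C(x_1)}}=T .$$
This is (3). □

**Corollary 1** *For every trapezoid $\mathcal Z$ as above, $\mathcal C(\mathcal Z;x^3)=\mathcal D_0\cap\mathcal D_\delta$ with $r=3$.*

*Proof* Here $R_{e,d}=|x-e|(x-d)^2$. Put $u=|x-e|$ and $h=u^{3/2}-|d-e|u^{1/2}$. Then $h^2=R_{e,d}$, $h(x_1)>0$, and $h$ is convex. So $(\mathrm T_3)$ holds. □

Each of the two charts in Corollary 1 uses 20 variables and four matrices, of orders 8, 6, 4 and 3.

The following inequality on $[0,2]^2$ illustrates the role of the square root:
$$f=x^3-3xy+y^2+y=(y-x^{3/2})^2+y(\sqrt x-1)^2(2\sqrt x+1)\ge0 .$$
The usual degree-three combination of semidefiniteness and RLT does not generate it. That construction uses products of bound factors, and terms $m\ell^2$ with $m,\ell$ affine and $m\ge0$ on the box. The zero of $f$ at $(1,1)$ excludes the products and forces $\ell(1,1)=0$. Since $f(x,0)=x^3$, each term has either $m$ proportional to $y$, or $m(0,0)=0$ and $\ell$ proportional to $x-y$. We would obtain $f=x(x-y)^2+y\sigma$ with $\sigma$ a sum of squares. But $\sigma=2x^2-xy-3x+y+1$ takes negative values on $\mathbb R^2$.

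## 3 Box constraints

Let $\mathcal B=[0,1]^2$, so that $\delta=1$ and $z=y$. Other boxes reduce to $\mathcal B$, because rescaling and translating the variables changes a cubic monomial only by a factor and by terms of lower degree. Up to exchanging the variables, the cubic monomials are $x^3$ and $xy^2$. For either one, denoted $\mu$, define
$$\mathcal D_e=\{(\Lambda(x),\Lambda(y),\Lambda(x^2),\Lambda(xy),\Lambda(y^2),\Lambda(\mu))\mid\Lambda\in\mathcal M_r\}$$
in the chart at $e$.

**Theorem 2** *We have $\mathcal C(\mathcal B;\mu)=\mathcal D_0\cap\mathcal D_1$, with $r=3$ for $\mu=x^3$ and $r=2$ for $\mu=xy^2$.*

*Proof* The first case is Corollary 1. For the second, let $f=q+\gamma xy^2$ be positive on $\mathcal B$, with $\deg q\le2$. As before, we must show that $f$ is implied. Write
$$f=Ay^2+C(1-y)^2+(A+C-a)y(1-y).$$
Here $A=f(x,1)$ and $C=f(x,0)$ are positive on $[0,1]$, have degree at most 2, and have the same coefficient $k$ of $x^2$. The function $a(x)=a_0+a_1x$ is the coefficient of $y^2$ in $f$. With $H=(\sqrt A+\sqrt C)^2$ we have
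$$f=\big(\sqrt A\,y-\sqrt C(1-y)\big)^2+(H-a)y(1-y),\tag{4}$$
so nonnegativity is equivalent to $a\le H$. Increasing $a$ subtracts an implied function, so we may apply Lemma 1.

Suppose first that $a=H$ at both endpoints. Then $a\ge|A-C|$ at the endpoints, and hence on $[0,1]$, since $A-C$ is affine. It follows that $(\sqrt A-\sqrt C)^2\le a\le H$, or $|A+C-a|\le2\sqrt{AC}$. Thus $f\ge0$ for all real $y$, and $f$ has the form (2).

Suppose next that $a$ is tangent to $H$ at $x_1$. By (4), $f$ and its gradient vanish at a point $(x_1,y_1)$ with $0<y_1<1$. With $X=x-x_1$ and $Y=y-y_1$, we can write
$$f=\begin{pmatrix}Y&X\end{pmatrix}M(x)\begin{pmatrix}Y\\X\end{pmatrix},\qquad M(x)=\begin{pmatrix}a(x)&b\\b&k\end{pmatrix},\tag{5}$$
where $b$ is constant. The quadratic part of $f$ at $(x_1,y_1)$ is nonnegative on a half-plane, so $M(x_1)\succeq0$.

The reflection $x\mapsto1-x$ exchanges the charts, so we may assume $a_1\ge0$. Then $M(x)\succeq0$ for all $x\ge x_1$, and $f\ge0$ on the half-strip $S=[0,\infty)\times[0,1]$. If $M(0)\succeq0$, then $f$ again has the form (2). Assume therefore that $M(0)\not\succeq0$. Then $x_1>0$. Also $k>0$, since $k=0$ would give $b=0$ and $a\ge0$.

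Subtract the largest multiple of the implied function $xY^2$ that leaves $f\ge0$ on $S$, and keep the same notation. The form (5) persists, and $M(0)$, $A(0)$ and $C(0)$ are unchanged. We still have $M(x_1)\succeq0$, so $a_1>0$.

Now $A$ or $C$ has a zero in $(0,\infty)$. If not, we could subtract a further multiple of $xY^2$ and keep $f\ge0$ on the boundary of $S$. That would imply $f\ge0$ on $S$, contradicting maximality. To see this, note that a nonhorizontal line through $(x_1,y_1)$ meets $S$ in a segment, and on that segment (5) is an affine function times the squared distance from $(x_1,y_1)$. The horizontal line follows by continuity.

By the symmetry $y\mapsto1-y$ we may thus assume $C=k(x-d)^2$ with $d>0$. Since $M(x)\succ0$ for $x>x_1$, we have $d\le x_1$. If $d=x_1$, comparison with $C=a(x)y_1^2-2by_1X+kX^2$ gives $a(x_1)=0$. Then $b=0$ by semidefiniteness, and so $a_1=0$, a contradiction. Hence $d<x_1$, and $C(x_1)$, $a(x_1)$ and $A(x_1)$ are positive.

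Put $\ell=\sqrt k\,x-\sqrt{A(0)}$. Then $A=\ell^2+\rho x$, and evaluation at the root of $\ell$ shows that $\rho\ge0$. Define
$$\alpha=\frac{\ell(x_1)\ell+\rho\sqrt{x_1x}}{\sqrt{A(x_1)}},\qquad \beta=\sqrt k\,(x-d),\qquad \Phi=A+C+2\alpha\beta .$$
By Cauchy–Schwarz, $\alpha^2\le A$. Both $\Phi$ and $a$ are at most $H$ on $[0,\infty)$, with equality at $x_1$. So $a$ is the tangent of $\Phi$ at $x_1$.

Moreover, $\Phi$ is the sum of an affine function, a nonnegative multiple of $x^{3/2}-dx^{1/2}$, and
$$2k\big(1+\ell(x_1)/\sqrt{A(x_1)}\big)x^2 .$$
All three are convex, so $\Phi\ge a$. Therefore
$$f=\big(\alpha y-\beta(1-y)\big)^2+(A-\alpha^2)y^2+(\Phi-a)y(1-y)$$
has the form (2), with degree at most 4 in $v=\sqrt x$. □

We next show that representability can be lost when several terms are adjoined. Two known results are needed.

**Proposition 2** [6] *Let $K$ be a representable compact convex set with nonempty interior. There are an integer $k$ and $k\times k$ matrices $B(p)\succeq0$, indexed by the extreme points $p$ of $K$, such that every affine function $f\ge0$ on $K$ satisfies $f(p)=\operatorname{tr}(F_fB(p))$ for some $F_f\succeq0$.*

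**Proposition 3** [3] *The cone of globally nonnegative polynomials supported in a given finite set is representable if and only if there is an integer $N>0$ such that $p(x_1^N,\dots,x_n^N)$ is a sum of squares for every $p$ in the cone.*

**Lemma 2** *Let $\mu_1,\dots,\mu_s$ be distinct monomials of degree at least 3, and let $V$ be spanned by them and the polynomials of degree at most 2. If $\mathcal C(\mathcal B;\mu_1,\dots,\mu_s)$ is representable, there is an even $N$ such that $f(u^N,v^N)$ is a sum of squares for every $f\in V$ that is nonnegative on $\mathbb R^2_+$.*

*Proof* Each point of $\mathcal B$ gives an extreme point of the hull, exposed by the squared distance to that point. Let $U$ be the space of functions on $\mathcal B$ spanned by the entries of $B(p)^{1/2}$, with $B(p)$ from Proposition 2. Every element of $V$ that is nonnegative on $\mathcal B$ is a sum of squares of elements of $U$, and $\dim U\le k^2$.

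Let $V_+$ be the cone of those $f\in V$ that are nonnegative on $\mathbb R^2_+$. For $f\in V_+$ and $n\in\mathbb N$, write $f(np)=\sum_jg_j(p)^2$ on $\mathcal B$ with $g_j\in U$. Define
$$K_{f,n}(p,p')=\sum_jg_j(p/n)g_j(p'/n),\qquad p,p'\in n\mathcal B .$$
Since $|K_{f,n}(p,p')|^2\le f(p)f(p')$, these kernels have pointwise limits $K_f$ along a fixed free ultrafilter on $\mathbb N$. Each $K_f$ is a positive semidefinite kernel on $\mathbb R^2_+$ with $K_f(p,p)=f(p)$.

The array $K_f(p,p')$, with rows indexed by $p$ and columns by $(f,p')$, has rank at most $k^2$, because vanishing of minors passes to the limit. Let $U'$ be its column space. A Cholesky factorization of $K_f$ writes $f$ as a sum of squares from $U'$. So $V_+$ is the intersection of $V$ with a linear image of a semidefinite cone, and is representable. Now apply Proposition 3 to the polynomials $f(u^2,v^2)$. □

**Theorem 3** *The following sets are not representable:*

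*(a) $\mathcal C(\mathcal B;\mu_1,\mu_2)$, where $\mu_1,\mu_2$ are cubic monomials whose degrees in $x$ have opposite parity, for example $x^3$ and $y^3$;*

*(b) $\mathcal C(\mathcal B;x^3,x^4,x^5,x^6)$.*

*Proof* Suppose otherwise, and take $N$ from Lemma 2.

(a) We have $\mu_1+\mu_2=(x+y)Q$, where $Q$ is one of $x^2$, $xy$, $y^2$ and $x^2-xy+y^2$. Put $L=x+y-1$, and for $\varepsilon>0$ let
$$f_\varepsilon=L^2+2\varepsilon QL+\varepsilon^2 .$$
This is nonnegative on $\mathbb R_+^2$, since $Q\ge0$ there and $Q\le1$ where $L<0$. Hence $f_\varepsilon(u^N,v^N)=\sum_jg_j^2$ with $\deg g_j\le3N/2$. Let $G_j(t)$ be the homogeneous part of $g_j$ of degree $3N/2$, evaluated at $(1,t)$. Then
$$\sum_jG_j(t)^2=2\varepsilon(1+t^N)Q(1,t^N).\tag{6}$$
Choose $\zeta\in\mathbb C$ with $\zeta^N=-1$. Integrating (6) over $[0,1]$ and using equivalence of norms gives $\sum_j|G_j'(\zeta)|^2=O(\varepsilon)$.

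As in the argument for the Horn form recalled in [3], a polynomial that vanishes on the real oval $\Gamma=\{u^N+v^N=1\}$ is divisible by the irreducible polynomial $u^N+v^N-1$. Its leading form therefore vanishes at $(1,\zeta)$. So the linear functional $g_j\mapsto G_j(\zeta)$ is bounded by a fixed multiple of the seminorm $(\int_\Gamma g_j^2)^{1/2}$. Since $\sum_jg_j^2=\varepsilon^2$ on $\Gamma$, we get $\sum_j|G_j(\zeta)|^2=O(\varepsilon^2)$.

The derivative of the left side of (6) at $\zeta$ is thus $O(\varepsilon^{3/2})$. The derivative of the right side has modulus $2N\varepsilon|Q(1,-1)|$, and $Q(1,-1)\ne0$. This is impossible for small $\varepsilon$.

(b) The polynomial $F=(X+Y)^2-X^5+X^6$ is nonnegative for $Y\ge0$. This is clear for $X\le0$, and for $X>0$ it follows from $X^5\le X^2+X^6$. For $0<\eta\le1$, apply Lemma 2 to
$$f_\eta=\eta^6F\big((x-1)/\eta,\ y/\eta^3\big)=\big(\eta^2(x-1)+y\big)^2-\eta(x-1)^5+(x-1)^6 .$$
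We obtain $f_\eta=\sum_jg_j^2$, with $g_j$ polynomial in $x^{1/N}$ and $y^{1/N}$. The degrees and coefficients of the $g_j$ are bounded independently of $\eta$, and their number can be taken bounded as well.

Taylor expansion at $x=1$ gives, uniformly on $[-1,1]\times[0,1]$ as $\eta\to0$,
$$\eta^{-3}g_j(1+\eta X,\eta^3Y)=P_{j,\eta}(X,Y)+o(1).$$
Here $P_{j,\eta}$ lies in the span of the $X^iY^s$ with $i,Ns\in\mathbb Z_{\ge0}$ and $i+3s\le3$. The left side is bounded in modulus by $\sqrt F$, so a subsequence converges and yields $F=\sum_jP_j^2$ with $P_j$ in the same span.

Since $F(-t,t)=t^5+t^6$, some $P_j(-t,t)$ contains the power $t^{5/2}$. But $i+s=5/2$ forces $s\ge1/2$, and then $i+3s\ge7/2$. This is a contradiction. □

## 4 Subdivided polygons and analytic terms

To pass from $x^3$ to a general analytic function, we verify $(\mathrm T_r)$ on short intervals. The main difficulty is that $\varphi'''$ may vanish at an endpoint, while $r$ must be independent of $d$ and $x_1$.

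**Lemma 3** *Suppose that $\varphi=q+\sum_{n\ge m}a_nx^{n+3}$ near $0$, where $\deg q\le2$, $m\ge0$ and $a_m>0$. For every sufficiently small $\delta>0$, we have $\varphi'''>0$ on $(0,\delta]$, and $(\mathrm T_r)$ holds on $[0,\delta]$ for some $r$.*

*Proof* For small $\delta$, the function $\varphi'''/x^m$ is bounded below on $(0,\delta]$ by a positive constant. Write $X=x-x_1$. We treat the two endpoints separately.

*The endpoint $e=0$.* Here $0<d<x_1$. The divided difference of $x^{n+3}$ at $0,d,d,x$ is $\sum_{j=0}^n(n-j+1)d^{n-j}x^j$. Hence
$$\varphi[0,d,d,x]=\sum_{j<m}c_j(d)x^j+x^m\omega(x,d)^2,$$
where $c_j(d)=d^{m-j}\big((m-j+1)a_m+O(d)\big)\ge0$, and $\omega$ is analytic near the origin with $\omega(0,0)=\sqrt{a_m}$. Let $K$ bound $|\omega_{xx}|$ on a fixed neighborhood of the origin, and put
$$\tilde\omega(x)=\omega(x_1,d)+\omega_x(x_1,d)X-KX^2 .$$
Then $\tilde\omega\le\omega$, with first-order agreement at $x_1$. As $\delta\to0$ we have $\tilde\omega\to\sqrt{a_m}$, $x\tilde\omega'\to0$ and $x^2\tilde\omega''\to0$, uniformly for $x,x_1,d\in I$.

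Set $\kappa_j=\sqrt{c_j(d)}\,x^{(j+1)/2}$ for $j<m$, and $\kappa_m=x^s\tilde\omega$ with $s=(m+1)/2$. We have
$$\kappa_m'=x^{s-1}(s\tilde\omega+x\tilde\omega'),\qquad (x\kappa_m)''=x^{s-1}\big(s(s+1)\tilde\omega+2(s+1)x\tilde\omega'+x^2\tilde\omega''\big).$$
So for small $\delta$, every $\kappa_j$ is nonnegative and nondecreasing, and every $x\kappa_j$ is convex. These properties pass to
$$\kappa=\frac{\sum_j\kappa_j(x_1)\kappa_j}{\big(\sum_j\kappa_j(x_1)^2\big)^{1/2}} .$$

Let $h=(x-d)\kappa$, a polynomial of degree at most $m+7$ in $\sqrt x$. By Cauchy–Schwarz, $h^2\le(x-d)^2\sum_j\kappa_j^2\le R_{0,d}$. Also, $h$ agrees with $\sqrt{R_{0,d}}$ to first order at $x_1$.

Finally, $h$ is a convex combination of $x\kappa$ and $(x-x_1)\kappa$. The first lies above its tangent at $x_1$ by convexity. The second exceeds its tangent by $X(\kappa(x)-\kappa(x_1))\ge0$. So $h$ lies above its tangent, as required.

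*The endpoint $e=\delta$.* Now fix $\delta$, and let $x_1<d<\delta$. The constants below are independent of $x$, $x_1$ and $d$. The function $\omega(x,d)=\varphi[\delta,d,d,x]^{1/2}$ is smooth and positive on $I^2$. Put
$$R=R_{\delta,d},\qquad H=\sqrt{\delta-x}\,(d-x)\,\omega(x,d).$$
Then $H^2=R$, and $H=\sqrt R$ on $[0,d]$.

For $x<\delta$ we have $4H^3H''=2RR''-(R')^2$. The right side vanishes at $d$ and has derivative $2RR'''=-2R\varphi'''$. Therefore
$$2H(x)^3H''(x)=\int_x^dR(t)\varphi'''(t)\,dt .\tag{7}$$
Both $H(x)$ and the integral have the sign of $d-x$, so $H$ is convex on $I$.

For $x<d$, every $t$ in the middle third of $[x,d]$ satisfies
$$\delta-t\ge(\delta-x)/3,\qquad d-t\ge(d-x)/3,\qquad t\ge d/3 .$$
So the integral in (7) is at least a positive constant times $(\delta-x)(d-x)^3d^m$. Meanwhile $H^3$ is at most a constant times $(\delta-x)^{3/2}(d-x)^3$. Thus $H''\ge2c_0d^m$ on $[0,d)$ for some $c_0>0$. If $T$ is the tangent of $H$ at $x_1$, it follows that
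$$H-T\ge c_0d^mX^2\ \text{ on }[0,d],\qquad H-T\ge0\ \text{ on }I.\tag{8}$$

We now replace $\omega$ by a polynomial, staying within the margin (8). Taylor's formula, first at $x_1$ and then at $0$, gives
$$\omega(x,d)=p(x)+X^2x^m\,\Omega(x,x_1,d).$$
Here $p$ has degree at most $m+1$, with coefficients depending on $x_1$ and $d$, and $\Omega$ is continuous on $I^3$. Choose $\varepsilon>0$ with $\varepsilon\delta^{3/2}\le c_0$ and $\varepsilon\delta^{m+2}\le\min_{I^2}\omega$. By the Weierstrass theorem there is a polynomial $\Pi(x,x_1,d)$ with $0\le\Omega-\Pi\le\varepsilon$ on $I^3$. Set
$$\tilde\omega=p+X^2x^m\Pi,\qquad h=\sqrt{\delta-x}\,(d-x)\,\tilde\omega .$$
The degree of $h$ in $\sqrt{\delta-x}$ is bounded independently of $d$ and $x_1$. Since $0\le\tilde\omega\le\omega$, we have $h^2\le R$ on $I$, and $h\ge H\ge T$ on $[d,\delta]$. On $[0,d]$ we have $H-h\le\varepsilon\delta^{3/2}d^mX^2$, so (8) gives $h\ge T$ there too. □

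The sets $\mathcal K_e$ are convex hulls of curves, to which the following result applies.

**Proposition 4** [11] *The closed convex hull of a semialgebraic set of dimension at most one is representable.*

**Theorem 4** *Let $\mathcal P\subset\mathbb R^2$ be a convex polygon, let $J$ be its projection on the $x$-axis, and let $\varphi$ be analytic on the closed interval $J$. Then $\mathcal C(\mathcal P;\varphi(x))$ is representable if and only if $\varphi$ is semialgebraic on $J$.*

*Proof* A representable set is semialgebraic. Consider the points of the hull whose third coordinate is the square of the first. They are the convex combinations in which $x$ is constant, so their projection on the first and last coordinates is the graph of $\varphi$. This proves necessity.

For sufficiency, the case where $\varphi$ is a polynomial of degree at most 2 follows from [1], so we exclude it. Fix $x_0\in J$ and a side of $x_0$ on which $J$ continues. After translating and possibly reflecting $x$, and possibly changing the sign of $\varphi$, Lemma 3 applies on that side.

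Take $\delta$ so small that the corresponding interval lies in $J$ and no vertex of $\mathcal P$ projects into its interior. Subtracting an affine function of $x$ from $y$ turns the part of $\mathcal P$ above this interval into a trapezoid $\mathcal Z$. All these changes act on the six coordinates by invertible affine maps. By Theorem 1, the hull over $\mathcal Z$ equals $\mathcal D_0\cap\mathcal D_\delta$ for some $r$. It is representable by (1) and Proposition 4.

The one or two intervals chosen at $x_0$ form a neighborhood of $x_0$ in $J$. By compactness, finitely many of the trapezoids cover $\mathcal P$. Thus $\mathcal C(\mathcal P;\varphi)$ is the convex hull of finitely many compact representable sets, and such a hull is representable [7]. □

Theorem 4 covers every polynomial, every rational function without poles in $J$, and every rational power of $x$ when $J\subset(0,\infty)$. For polynomials, Proposition 4 is not needed and the inequalities (1) suffice. The subdivision and the order $r$ depend only on $\mathcal P$ and $\varphi$. One semidefinite feasible set therefore serves for minimizing every function $q(x,y)+\gamma\varphi(x)$ with $q$ quadratic.

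For $\varphi=x^3$, vertical lines through the vertices divide an $n$-gon into at most $n-1$ trapezoids. Corollary 1 then gives a disjunctive representation with at most $8(n-1)$ semidefinite blocks of the form (1), each of order at most 8. For general $\varphi$ we have not bounded the size.

On the square, Theorems 2 and 3 decide every set of cubic monomials except $\{x^3,xy^2\}$ and its mirror image. We do not know whether that pair gives a representable hull, or whether $\{x^3,x^4\}$ and $\{x^3,x^4,x^5\}$ do. It is also open whether Theorem 4 extends to polytopes in $\mathbb R^3$.

## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)
2. Anstreicher, K.M., Puges, D.: Extended triangle inequalities for nonconvex box-constrained quadratic programming. arXiv:2501.09150 (2025)
3. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. J. Eur. Math. Soc. **28**, 2233–2259 (2026). See Theorem 3.15 and Example 3.4 of arXiv:2206.06312
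4. Burer, S., Letchford, A.N.: On nonconvex quadratic programming with box constraints. SIAM J. Optim. **20**, 1073–1089 (2009)
5. Dette, H., Studden, W.J.: Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. Linear Algebra Appl. **345**, 169–193 (2002)
6. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
7. Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. **20**, 759–791 (2009)
8. Karlin, S., Studden, W.J.: Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience (1966)
9. Khajavirad, A.: Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545 (2026)
10. Reznick, B.: Forms derived from the arithmetic-geometric inequality. Math. Ann. **283**, 431–464 (1989)
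11. Scheiderer, C.: Semidefinite representation for convex hulls of real algebraic curves. SIAM J. Appl. Algebra Geom. **2**, 1–25 (2018)
12. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
13. Zhang, Y., Ouyang, Y., Yang, B.: Nonnegative quadratics over a quadrant with a bilinear constraint. arXiv:2608.16836 (2026)
14. Zhang, Y., Ouyang, Y., Yang, B.: Quadratic convexification of a square truncated by a hyperbola. arXiv:2608.26639 (2026)
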